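\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\CC}{\mathbf C}
\newcommand{\RR}{\mathbf R}
\newcommand{\PP}{\mathbf P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\fa}{\mathfrak a}
\newcommand{\matr}{\boldsymbol M}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\brank}{\underline{\operatorname{rank}}}
\newcommand{\crk}{\operatorname{cr}}
\newcommand{\bcr}{\underline{\operatorname{cr}}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
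\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tensor Border Rank via Square Matricization:\\ The Exact Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Ma and Zhang proved that a super-symmetric tensor of order $2d$ has rank one if and only if its square matricization has rank one. We determine, for every $d\ge2$, how far this equivalence extends. Matrix rank $r$ is equivalent to complex border rank $r$, in all dimensions, exactly when $r\le\min\{13,\max\{5,3d-3\}\}$. It is equivalent to border cactus rank $r$ exactly when $r\le\max\{5,3d-3\}$. The earlier general range, due to Buczy\'nska and Buczy\'nski, is $r\le d$. We also treat real tensors with a positive semidefinite matricization, which arise in the semidefinite relaxation of tensor principal component analysis. If such a tensor has matrix rank $r$ and mode-$1$ rank $n_0$, then it is a sum of $r$ real $2d$-th powers whenever $r\le n_0+\max\{1,3d-6\}$. This bound is sharp. It improves a rank criterion of Blekherman by an amount that grows linearly with $n_0$.
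\end{abstract}

\section{Introduction}

The leading principal component of a real super-symmetric tensor $\F$ of order $2d$ and dimension $n$ is a solution of
\begin{equation}\label{pca}
\begin{array}{ll}\max&\F(a,\ldots,a)\\ \text{s.t.}&a\in\RR^n,\ \|a\|=1.\end{array}
\end{equation}
Jiang, Ma and Zhang~\cite{JMZ} approached this problem through the \emph{square matricization} $\matr(\X)$ of a tensor $\X$ of order $2d$. This is the $n^d\times n^d$ matrix whose rows are indexed by the first $d$ indices of $\X$ and whose columns are indexed by the last $d$. Their main theorem states that, for super-symmetric $\X$,
\begin{equation}\label{rankone}
\rank(\X)=1\iff\rank\matr(\X)=1,
\end{equation}
where $\rank(\X)$ is the symmetric CP rank. It turns~\eqref{pca} into a rank-constrained matrix problem, which has the semidefinite relaxation
\begin{equation}\label{sdp}
\begin{array}{ll}\max&\tr(\matr(\F)X)\\ \text{s.t.}&\tr(X)=1,\quad X\succeq0,\quad \matr^{-1}(X)\text{ is super-symmetric.}\end{array}
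\end{equation}

We ask which numbers $r$ can replace $1$ in~\eqref{rankone}. A bound on the matrix rank survives limits and does not depend on the field, whereas a bound on the CP rank has neither property. For instance, the tensor of the binary form $x^{2d-1}y$ has matrix rank $2$ and CP rank $2d$; see~\cite{CGLM}. So, unless positivity is assumed, the question concerns complex tensors and their limits.

We first fix notation. Throughout, $d\ge2$. Let $S=\CC[\xi_1,\ldots,\xi_n]$, and let $S_k$ be the space of forms of degree $k$. We identify a super-symmetric tensor $\X$ of order $2d$ with the linear functional $\varphi$ on $S_{2d}$ given by $\varphi(\xi_{i_1}\cdots\xi_{i_{2d}})=\X_{i_1\cdots i_{2d}}$. The tensor $p^{\otimes2d}$ then becomes the evaluation $\varepsilon_p:f\mapsto f(p)$. The matrix $\matr(\varphi)=\matr(\X)$ is the Gram matrix of the bilinear form $\varphi(ff')$ on a spanning family of $S_d$. We put
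\[
U=U(\varphi)=\{f\in S_d:\varphi(fS_d)=0\},\qquad H=S_d/U,\qquad \ip{[f]}{[f']}=\varphi(ff').
\]
The form $\ip{\cdot}{\cdot}$ is symmetric, bilinear and nondegenerate on $H$, and $\dim H=\rank\matr(\varphi)$. The \emph{base locus} $Y\subset\PP^{n-1}$ is the set of common complex zeros of $U$.

\begin{definition}
The \emph{border rank} $\brank(\varphi)$ is the least $r$ such that $\varphi$ is a limit of sums of $r$ tensors $p^{\otimes 2d}$ with $p\in\CC^n$. The \emph{cactus rank} $\crk(\varphi)$ is the least length of a finite subscheme $Z\subset\PP^{n-1}$ such that $\varphi$ vanishes on $I(Z)_{2d}$, where $I(Z)$ is the saturated ideal of $Z$. The \emph{border cactus rank} $\bcr(\varphi)$ is the least $r$ such that $\varphi$ is a limit of tensors of cactus rank at most $r$.
\end{definition}

Reduced schemes $Z$ give ordinary CP decompositions. The sets $\{\brank\le r\}$ and $\{\bcr\le r\}$ are the cones over the $r$-th secant variety and the $r$-th cactus variety of the Veronese variety. All three ranks are subadditive. If $\varphi$ vanishes on $I(Z)_{2d}$, then $I(Z)_d\subset U$. Hence $\rank\matr(\varphi)$ is at most the length of $Z$, and equality forces $U=I(Z)_d$. In particular,
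\begin{equation}\label{easy}
\rank\matr(\varphi)\le\bcr(\varphi)\le\min\{\crk(\varphi),\brank(\varphi)\}.
\end{equation}

In algebraic geometry $\matr(\varphi)$ is known as the middle catalecticant, and equality in~\eqref{easy} has been studied since Sylvester's work on binary forms; see~\cite{IK}. Kanev~\cite{Kanev} and Raicu~\cite{Raicu} settled $r=2$. Landsberg and Ottaviani~\cite{LO} gave equations for $r=3$ and, when $n=3$, for further small values of $r$. Jiang, Ma and Zhang~\cite{JMZ2} carried~\eqref{rankone} over to complex tensors and compared the two ranks in order four up to a factor depending on $n$. The closest result to ours, and the best we know for arbitrary $n$ and $r$, is due to Buczy\'nska and Buczy\'nski~\cite[Theorems 1.7 and 1.8]{BB}: if $r=\rank\matr(\varphi)\le d$, then $\crk(\varphi)=r$. They also showed that the passage from cactus rank to border rank is governed by the smoothability of Gorenstein schemes, which holds up to length $13$ by a theorem of Casnati, Jelisiejew and Notari~\cite{CJN}. Scheme-theoretic versions are studied in~\cite{BK}.

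Our threshold is
\[
\kappa(d)=\max\{5,\,3d-3\}.
\]
This number already occurs in the work of Blekherman~\cite[Theorem 2.5]{Ble}, who showed that the base locus is nonempty when $1\le\rank\matr(\varphi)\le\kappa(d)$. When $\matr(\varphi)\succeq0$ he deduced a decomposition by removing one base point at a time. Without positivity this step fails, because subtracting a multiple of $\varepsilon_p$ at a base point $p$ need not lower the matrix rank.

In Section~\ref{sec:main} we prove that matrix rank and border cactus rank agree whenever either is at most $\kappa(d)$. For the border rank the range is $\min\{13,\kappa(d)\}$. In Section~\ref{sec:sharp} we show that both equivalences fail for every larger $r$. Table~\ref{tab} compares the ranges. In Section~\ref{sec:psd} we return to the real CP rank and to the relaxation~\eqref{sdp}.

\begin{table}[htb]
\centering
\begin{tabular}{l|ccccc|c}
\hline
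Order of the tensor&4&6&8&10&12&$2d\ge14$\\\hline
Border cactus rank, by~\cite{BB}&2&3&4&5&6&$d$\\
Border cactus rank, exact range&5&6&9&12&15&$3d-3$\\\hline
Border rank, by~\cite{BB,CJN}&2&3&4&5&6&$\min\{d,13\}$\\
Border rank, exact range&5&6&9&12&13&13\\\hline
\end{tabular}
\caption{Values of $r$ up to which the rank-$r$ equivalence holds in all dimensions}\label{tab}
\end{table}

\section{Equivalence Under a Low-Rank Hypothesis}\label{sec:main}

We restrict $U$ to a general hyperplane $\{\ell=0\}$. For matrix rank at most $\kappa(d)$, the restriction turns out to have codimension at most two. We treat the three possible codimensions in turn and then assemble the theorem.

\subsection{Restriction to a General Hyperplane}

For the moment let $U$ be any subspace of $S_d$, of codimension $r$, and let $H=S_d/U$. For a nonzero $\ell\in S_1$ and $0\le i\le d$, let $H_i$ and $U_i$ be the image and the kernel of
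\[
S_i\to H,\qquad f\mapsto[\ell^{d-i}f].
\]
Let $\G\subset S_1\setminus\{0\}$ be the nonempty Zariski open set on which each of these maps attains its largest rank. The numbers $b_i=\dim H_i/H_{i-1}$, with $H_{-1}=0$, do not depend on $\ell\in\G$, and $b_0+\cdots+b_d=r$. We also put
\[
W=H^*=\{w\in S_d^*:w(U)=0\},\qquad K_\ell=\{w\in W:w(\ell S_{d-1})=0\}.
\]
Thus $\dim K_\ell=b_d$ for $\ell\in\G$. The first lemma is a variant of Green's hyperplane restriction theorem~\cite{Green}.

\begin{lemma}\label{lem:growth}
Let $\ell\in\G$.
\begin{itemize}
\item[(i)] $S_1U_i\subset U_{i+1}+\ell S_i$ for $0\le i<d$.
\item[(ii)] If $b_k\ge c\ge1$, then $b_i\ge c$ for $c-1\le i\le k$.
\item[(iii)] Let $c\in\{1,2\}$. Suppose a subspace $W'\subset S_d^*$ contains $c$ independent functionals vanishing on $\ell' S_{d-1}$ for every $\ell'$ in a nonempty Zariski open set. Then $\dim W'\ge cd+1$.
\end{itemize}
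\end{lemma}

\begin{proof}
Let $f\in U_i$ and $x\in S_1$. For small $t$ we have $\ell+tx\in\G$, so the corresponding kernels have constant dimension. Hence there is a differentiable curve $f(t)$ in $S_i$ with $f(0)=f$ and $(\ell+tx)^{d-i}f(t)\in U$. Differentiating at $0$ gives
\[
\ell^{d-i-1}\big((d-i)xf+\ell f'(0)\big)\in U,
\]
which proves (i).

By (i), the spaces $J_i=U_i+\ell S_{i-1}$ for $i\le d$ and $J_i=S_i$ for $i>d$ form an ideal. Moreover $\dim S_i/J_i=b_i$ for $i\le d$. Macaulay's theorem~\cite[Theorem 4.2.10]{BH} shows that $b_i\le i$ implies $b_{i+1}\le b_i$. So if $b_i\le c-1\le i$, all later terms are at most $c-1$. This proves (ii).

For (iii), apply (ii) to the subspace of $S_d$ annihilated by $W'$. It has $b_d\ge c$, so $b_0\ge1$ and $b_1,\ldots,b_d\ge c$.
\end{proof}

\begin{lemma}\label{lem:types}
Suppose $r\le\kappa(d)$ or $b_2+\cdots+b_d\le\max\{1,3d-6\}$. Then $U$ is of one of the following types:
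\[
\begin{array}{ll}
\text{Type 0:}&b_d=0;\\
\text{Type 1:}&b_d=1,\text{ and either }d=2\text{ or }b_{d-1}\le2;\\
\text{Type 2:}&b_d=b_{d-1}=2.
\end{array}
\]
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:growth}(ii) throughout. Let $d=2$ and $b_2\ge2$. Then the second hypothesis fails, and $r\le5$ forces $(b_0,b_1,b_2)=(1,2,2)$.

Let $d\ge3$ and $b_d\ge1$. If $b_{d-1}\ge3$, then $b_2+\cdots+b_d\ge3(d-2)+1$ and $b_0+b_1\ge3$, so both hypotheses fail. Hence $b_{d-1}\le2$, and then $b_d\le b_{d-1}$.
\end{proof}

For $p,q\in\CC^n$ define $w_p,w_{p,q}\in S_d^*$ by
\[
w_p(f)=f(p),\qquad w_{p,q}(f)=\frac{d}{dt}f(p+tq)\Big|_{t=0}.
\]
We use the same letter for a nonzero vector and its point in $\PP^{n-1}$. Then $p\in Y$ if and only if $w_p\in W$. Evaluations at up to three distinct points are independent, since $d\ge2$. Therefore
\begin{equation}\label{count}
\#\big(Y\cap\{\ell=0\}\big)\le b_d\qquad\text{if }\ell\in\G\text{ and }b_d\le2.
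\end{equation}

\begin{lemma}\label{lem:pencil}
If $U$ has Type 2 and $\ell\in\G$, then $K_\ell=\spn(w_p,w_q)$ or $K_\ell=\spn(w_p,w_{p,q})$ for some independent vectors $p,q$.
\end{lemma}

\begin{proof}
Identify $w\in S_k^*$ with the form $w\big((z_1\xi_1+\cdots+z_n\xi_n)^k\big)$ in the variables $z$. Up to a nonzero constant, $\partial_i=\partial/\partial z_i$ corresponds to $w\mapsto w(\xi_i\,\cdot)$. The functionals $w_p$ and $w_{p,q}$ correspond to $(p^\top z)^d$ and $d(p^\top z)^{d-1}(q^\top z)$.

For $w\in K_\ell$, the functional $w(\xi_i\,\cdot)$ vanishes on $U_{d-1}+\ell S_{d-2}$, by Lemma~\ref{lem:growth}(i). So the first derivatives of the members of $K_\ell$ span a space $V$ of dimension at most $b_{d-1}=2$.

Up to scaling, $K_\ell$ contains at most two $d$-th powers. Take a nonzero member that is not a $d$-th power. Its derivatives span a space of dimension two, which is $V$. After a linear change of variables, this member and $V$ lie in $\CC[z_1,z_2]$. For $G\in K_\ell$ and $j\ge3$ we get $\partial_i\partial_jG=\partial_j\partial_iG=0$ for all $i$, and hence $\partial_jG=0$. Thus $K_\ell$ consists of binary forms.

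A nonzero directional derivative kills only the multiples of one $d$-th power among binary forms of degree $d$. After another change of variables we may therefore assume that $\partial_1:K_\ell\to V$ is bijective. Consider the operator $\partial_1^{-1}\partial_2$ on $K_\ell$. An eigenvector $G$ with eigenvalue $\alpha$ is a multiple of $(z_1+\alpha z_2)^d$. If the operator is diagonalizable, we obtain the first alternative. Otherwise there is $G'\in K_\ell$ with $(\partial_2-\alpha\partial_1)G'=\partial_1G$. Then $G'$ is a combination of $G$ and $z_2(z_1+\alpha z_2)^{d-1}$, and we obtain the second alternative.
\end{proof}

\subsection{Commuting Extensions}

From now on $U=U(\varphi)$ and $r=\rank\matr(\varphi)\ge1$. Given $\ell\in\G$, we choose a basis $x_0=\ell,x_1,\ldots,x_m$ of $S_1$ and write forms in these variables. We abbreviate $H'=H_{d-1}$ and $e=[\ell^d]$.

We produce schemes from commuting matrices, as in the theory of flat extensions~\cite{CF,LM} and of cubature formulas~\cite{DST}. The next two lemmas are standard in that theory.

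\begin{lemma}\label{lem:operators}
Let $A=(A_1,\ldots,A_m)$ be commuting operators on a space of dimension $r$. Let $a$ be a vector and $\lambda$ a linear functional on that space. Then the functional $f\mapsto\lambda\big(f(1,A)a\big)$ on $S_{2d}$ has cactus rank at most $r$.
\end{lemma}

\begin{proof}
The polynomials $f\in\CC[x_1,\ldots,x_m]$ with $f(A)a=0$ form an ideal of codimension at most $r$. It defines a suitable scheme in the chart $x_0=1$.
\end{proof}

Consider the condition
\begin{equation}\tag{R}\label{R}
f\in S_{d-1},\ \ell f\in U\ \Longrightarrow\ S_1f\subset U.
\end{equation}
It need not hold. What is always true is that
\begin{equation}\label{perp}
f\in S_{d-1},\ \ell f\in U\ \Longrightarrow\ [xf]\perp H'\ \text{ for all }x\in S_1,
\end{equation}
because $\varphi(xf\cdot\ell f')=\varphi(\ell f\cdot xf')$. Under~\eqref{R} there are well-defined maps $T_i:H'\to H$ with $T_i[\ell f]=[x_if]$. For $h,h'\in H'$ they satisfy
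\begin{equation}\label{sym}
\ip{T_ih}{h'}=\ip{h}{T_ih'},\qquad \ip{T_ih}{T_jh'}=\ip{T_jh}{T_ih'}.
\end{equation}
Adjoints are always taken with respect to the bilinear form $\ip{\cdot}{\cdot}$.

\begin{lemma}\label{lem:flat}
If \eqref{R} holds and the $T_i$ extend to commuting self-adjoint operators on $H$, then $\crk(\varphi)=r$. In particular $\crk(\varphi)=r$ if $U$ has Type 0.
\end{lemma}

\begin{proof}
We have $f(1,T)e=[f]$ for every monomial $f\in S_d$, by induction on its degree in $x_1,\ldots,x_m$. Hence $\varphi(ff')=\ip{(ff')(1,T)e}{e}$ for $f,f'\in S_d$. Now use Lemma~\ref{lem:operators} and~\eqref{easy}. In Type 0 we have $H'=H$. Then \eqref{perp} gives~\eqref{R}, and \eqref{sym} says that the $T_i$ are self-adjoint and commute.
\end{proof}

Now suppose that $b_d=1$ and that \eqref{R} holds. Let $\gamma$ span $K_\ell$, and write $\gamma=\ip{g}{\cdot}$. Then $H'=\ker\gamma$ and $H'^\perp=\CC g$. By~\eqref{sym}, the bilinear form $\ip{T_ih}{h'}$ on $H'\times H$ extends to a symmetric form on $H\times H$. So each $T_i$ has a self-adjoint extension to $H$. Choose one, still denoted by $T_i$.

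By~\eqref{sym}, the commutator $[T_i,T_j]$ maps $H'$ into $\CC g$. Define linear forms $u_i$ and $v_{ij}=-v_{ji}$ on $H'$ by
\[
u_i(h)=\gamma(T_ih),\qquad [T_i,T_j]h=v_{ij}(h)\,g .
\]
All of them vanish on $H_{d-2}$. For scalars $t_i$, the operators $T_i+t_i\gamma(\cdot)g$ are also self-adjoint extensions. Passing to them leaves the $u_i$ unchanged and has the effect
\begin{equation}\label{gauge}
v_{ij}\ \longmapsto\ v_{ij}+t_iu_j-t_ju_i.
\end{equation}
Since $[T_i,T_j]$ is skew-adjoint, we have $\ip{[T_k,[T_i,T_j]]h}{h}=2u_k(h)v_{ij}(h)$ for $h\in H'$. For $h\in H_{d-2}$ we have $[T_k,[T_i,T_j]]h=-v_{ij}(T_kh)g$. The Jacobi identity therefore gives
\begin{align}
u_kv_{ij}+u_iv_{jk}+u_jv_{ki}&=0\quad\text{as a polynomial function on }H',\label{J1}\\
v_{ij}(T_kh)+v_{jk}(T_ih)+v_{ki}(T_jh)&=0\quad\text{for }h\in H_{d-2}.\label{J2}
\end{align}

\begin{lemma}\label{lem:criterion}
Suppose $b_d=1$ and \eqref{R} holds. If $u_1\ne0$ and $v_{1j}\in\CC u_1$ for all $j$, then $\crk(\varphi)=r$.
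\end{lemma}

\begin{proof}
Using~\eqref{gauge} with $t_1=0$, we make all $v_{1j}$ zero. Then~\eqref{J1} gives $u_1v_{ij}=0$, so all $v_{ij}$ are zero. Each commutator $[T_i,T_j]$ is now skew-adjoint of rank at most one, and hence zero. Lemma~\ref{lem:flat} applies.
\end{proof}

\begin{proposition}\label{prop:nonpoint}
Suppose $U$ has Type 1 and, for some $\ell\in\G$, the space $K_\ell$ is not spanned by an evaluation $w_p$. Then $\crk(\varphi)=r$.
\end{proposition}

\begin{proof}
Let $\gamma=\ip{g}{\cdot}$ span $K_\ell$, and put $\gamma_i=\gamma(x_i\,\cdot)\in S_{d-1}^*$. Choose $x_1,\ldots,x_m$ so that $\gamma_1,\ldots,\gamma_\nu$ are independent and $\gamma_j=0$ for $j>\nu$. If $\nu\le1$, then $\gamma$ vanishes on all monomials except $x_1^d$, so it is a multiple of an evaluation. Hence $\nu\ge2$.

To check~\eqref{R}, let $\ell f\in U$. By~\eqref{perp}, $[x_if]=\alpha_ig$ for some scalars $\alpha_i$. For $f'\in S_{d-1}$,
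\[
\alpha_i\gamma_j(f')=\varphi(x_ix_jff')=\alpha_j\gamma_i(f').
\]
As $\gamma_1,\gamma_2$ are independent, all $\alpha_i$ vanish. So \eqref{R} holds and the forms $u_i,v_{ij}$ are defined, with $u_i([\ell f])=\gamma_i(f)$.

We claim that $v_{12}\in\spn(u_1,u_2)$. There are three cases.
\begin{itemize}
\item If $b_{d-1}\le2$, then $u_1,u_2$ span all linear forms on $H'$ that vanish on $H_{d-2}$.
\item If $\nu\ge3$, then~\eqref{J1} shows that $u_3v_{12}$ lies in the prime ideal $(u_1,u_2)$, while $u_3$ does not.
\item If $d=\nu=2$, let $j\ge3$. Then $u_j=0$, and \eqref{J1} reads $u_1v_{2j}=u_2v_{1j}$. So $(v_{1j},v_{2j})=s_j(u_1,u_2)$ for a scalar $s_j$. The number $u_i(T_ke)=\gamma(x_ix_k)$ is symmetric in $i,k$. Thus \eqref{J2} with $h=e$ gives $v_{12}(T_je)=0$, and also $u_1(T_je)=u_2(T_je)=0$. So $u_1,u_2,v_{12}$ all vanish on $\spn(e,T_3e,\ldots,T_me)$, which has codimension at most two in $H'$.
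\end{itemize}
This proves the claim. By~\eqref{gauge} we may now assume $v_{12}=0$. Then~\eqref{J1} gives $u_1v_{2j}=u_2v_{1j}$ for all $j$. Hence $v_{1j}\in\CC u_1$, and Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{A Line of Base Points}

In the remaining case of Type 1, the base locus will contain a line, and~\eqref{R} may fail. We then approximate $\varphi$ by moving a collinear scheme of length $2d+2$ off the line. Limits of this kind underlie the wild forms of~\cite{BBwild,HMV}. The way we attach the rest of the tensor to that scheme is modeled on connected sums of Gorenstein algebras~\cite{AAM}.

\begin{proposition}\label{prop:line}
Suppose $b_d=1$, the base locus contains a line $L$, and $r\le3d+3$. Then $\bcr(\varphi)=r$. If $r\le2d+1$, then $\crk(\varphi)=r$.
\end{proposition}

\begin{proof}
Let $\fa$ be the ideal of $L$. Then $U\subset\fa_d$, and $N=\fa_d/U$ has codimension $d+1$ in $H$. For $p\in L$ write $w_p=\ip{g_p}{\cdot}$. The vectors $g_p$ span $N^\perp$.

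Take $\ell\in\G\setminus\fa$, and let $p$ be the point of $L$ with $\ell(p)=0$. Choose the variables so that $\fa=(x_2,\ldots,x_m)$. We may take $\gamma=w_p$ and $g=g_p$, so $N\subset\ker\gamma=H'$. Since $\fa$ is prime and contains $U$, the relation $[\ell f]\in N$ implies $f\in\fa$. Thus
\begin{equation}\label{N}
N=\{[\ell f]:f\in\fa_{d-1}\}.
\end{equation}

\emph{Case 1: $N^\perp\not\subset N$.} Only finitely many $p\in L$ have $g_p\in N$, so we can choose $\ell$ with $g\notin N$. If $\ell f\in U$, then $f\in\fa$, and \eqref{perp} gives $[xf]\in N\cap\CC g=0$ for $x\in S_1$. So~\eqref{R} holds.

By~\eqref{N}, every $T_i$ maps $N$ into $N$. Hence $u_1$ vanishes on $N$. So does $v_{1j}$, because $N\cap\CC g=0$. Both forms also vanish on $H_{d-2}$. Finally,
\[
H'=N+H_{d-2}+\CC[\ell x_1^{d-1}],\qquad u_1([\ell x_1^{d-1}])=x_1(p)^d\ne0.
\]
It follows that $v_{1j}\in\CC u_1$, and Lemma~\ref{lem:criterion} gives $\crk(\varphi)=r$.

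\emph{Case 2: $N^\perp\subset N$.} This requires $r\ge2d+2$. The space $E=N/N^\perp$ carries a nondegenerate form and has dimension $s=r-2d-2\le d+1$.

Define operators $T_1,\ldots,T_m$ on $E$ by sending the class of $[\ell f]$ to the class of $[x_if]$, for $f\in\fa_{d-1}$. They are well defined. Indeed, if $[\ell f]\in N^\perp$, then $\ip{[x_if]}{[\ell f']}=\ip{[\ell f]}{[x_if']}=0$ for all $f'\in\fa_{d-1}$, so $[x_if]\in N^\perp$ by~\eqref{N}. The identities~\eqref{sym} hold on all of $E$. So these operators are self-adjoint and commute.

For $j\ge2$ let $e_j\in E$ be the class of $[\ell^{d-1}x_j]$. For $f\in S_{d-1}$, induction as in Lemma~\ref{lem:flat} shows that $f(1,T)e_j$ is the class of $[x_jf]$. Consequently, for $j,k\ge2$ and $f\in S_{2d-2}$,
\begin{equation}\label{E}
T_je_k=T_ke_j,\qquad \varphi(x_jx_kf)=\ip{f(1,T)e_j}{e_k}.
\end{equation}

Let $\chi$ be the characteristic polynomial of $T_1$ on $E$, with $\chi=1$ if $E=0$. Put
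\[
D=\CC[z]\big/\big(\chi(z)^2z^{2d+2-2s}\big).
\]
Then $\dim D=2d+2$, and $E$ is a $D$-module on which $z$ acts as $T_1$. Define functionals $\theta,\theta'$ on $D$ by
\[
\theta(z^k)=0,\quad\theta'(z^k)=\varphi(\ell^{2d-k}x_1^k)\quad(0\le k\le2d),\qquad \theta(z^{2d+1})=1,\quad\theta'(z^{2d+1})=0.
\]
Put $\theta_t=t^{-1}\theta+\theta'$. The pairing $\theta(ab)$ on $D$ has an anti-triangular matrix with unit antidiagonal, so it is nondegenerate. Hence so is $\theta_t(ab)$ for small $t\ne0$. For such $t$ define $\mu:E\times E\to D$ by
\[
\theta_t\big(a\,\mu(h,h')\big)=\ip{ah}{h'}\qquad\text{for all }a\in D.
\]
The map $\mu$ is symmetric and $D$-bilinear, and $\mu(T_jh,h')=\mu(h,T_jh')$. Its values are annihilated by $\chi$. By the definition of $D$ they lie in $\chi D$, and so they act as zero on $E$.

On the $r$-dimensional space $D\oplus E$ define
\[
A_1(a,h)=(za,T_1h),\qquad A_j(a,h)=\big(\mu(e_j,h),\ ae_j+T_jh\big)\quad(j\ge2).
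\]
The $A_j$ are $D$-linear, so they commute with $A_1$. For $j,k\ge2$,
\[
A_kA_j(a,h)=\big(a\mu(e_k,e_j)+\mu(T_je_k,h),\ aT_ke_j+T_kT_jh\big).
\]
By~\eqref{E} this is symmetric in $j,k$. Hence $A_1,\ldots,A_m$ commute.

For $f\in\CC[x_1,\ldots,x_m]$, let $\Phi_t(f)$ be $\theta_t$ applied to the first component of $f(A)(1,0)$. The subspace $\chi D\oplus E$ is invariant and contains $A_j(1,0)=(0,e_j)$ for $j\ge2$. On this subspace $A_i$ transforms the second component by $T_i$. For $a\in\CC[z]$ and $j,k\ge2$ we obtain
\begin{equation}\label{Phi}
\Phi_t\big(a(x_1)\big)=\theta_t(a),\qquad \Phi_t\big(a(x_1)x_j\big)=0,\qquad \Phi_t(x_jx_kf)=\ip{f(T)e_j}{e_k}.
\end{equation}
In particular, $\Phi_t$ does not depend on $t$ on the ideal $(x_2,\ldots,x_m)$.

By nondegeneracy there are polynomials $q_j$, $j\ge2$, with $\theta(q_jz^k)=\varphi(\ell^{2d-1-k}x_1^kx_j)$ for $0\le k\le2d-1$. For $f\in S_{2d}$ put
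\[
\varphi_t(f)=\Phi_t\Big(f\big(1,\,x_1,\,x_2+tq_2(x_1),\,\ldots,\,x_m+tq_m(x_1)\big)\Big).
\]
Lemma~\ref{lem:operators}, applied to $A_1$ and the operators $A_j+tq_j(A_1)$, gives $\crk(\varphi_t)\le r$.

It remains to show that $\varphi_t\to\varphi$ as $t\to0$. Let $f$ be a monomial, of degree $k$ in $x_1$ and of total degree $c$ in $x_2,\ldots,x_m$.
\begin{itemize}
\item If $c=0$, then $\varphi_t(f)=\theta_t(z^k)=\varphi(f)$.
\item If $c=1$ and $f$ contains $x_j$ with $j\ge2$, then $\varphi_t(f)=t\theta_t(q_jz^k)\to\theta(q_jz^k)=\varphi(f)$.
\item If $c\ge2$, expand the argument of $\Phi_t$ in powers of $t$. The constant term contributes $\varphi(f)$, by~\eqref{E} and~\eqref{Phi}. The coefficients of $t,\ldots,t^{c-1}$ lie in $(x_2,\ldots,x_m)$, so these terms contribute $O(t)$. The last term contributes $O(t^{c-1})$.
\end{itemize}
Thus $\bcr(\varphi)\le r$, and \eqref{easy} gives equality.
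\end{proof}

\subsection{Reducing the Rank}

In Type 2 we perturb $\varphi$ without changing $U$, and then split off a point or a tangent vector.

\begin{proposition}\label{prop:two}
Suppose $U$ has Type 2 and $r\le3d+1$. Then for some $c\in\{1,2\}$ the tensor $\varphi$ is a limit of sums $\psi'+\psi''$ with $\rank\matr(\psi')=r-c$ and $\crk(\psi'')\le c$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be the vector space of functionals on $S_{2d}$ that vanish on $US_d$. Each $\psi\in\Lambda$ induces a symmetric form on $H$. Let $\Lambda^\circ$ be the Zariski open subset on which this form is nondegenerate. It contains $\varphi$. For $\psi\in\Lambda^\circ$, let $\beta_\psi$ be the inverse form on $W=H^*$.

For $p\in Y$, the evaluation $\varepsilon_p$ lies in $\Lambda$ and induces the form $w_p\otimes w_p$. Call $(w,w')=(w_p,w_{p,q})$ a \emph{tangent pair} if $p,q$ are independent and $w,w'\in W$. In that case $\delta_{p,q}=\frac{d}{dt}\varepsilon_{p+tq}|_{t=0}$ lies in $\Lambda$ and induces $w\otimes w'+w'\otimes w$. Every combination of $\varepsilon_p$ and $\delta_{p,q}$ has cactus rank at most two.

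We use Wedderburn's rank reduction. If $w_1,\ldots,w_c\in W$ have an invertible Gram matrix $\Gamma$ under $\beta_\psi$, then subtracting $\sum_{a,b}(\Gamma^{-1})_{ab}\,w_a\otimes w_b$ from the form of $\psi$ lowers its rank by exactly $c$. Indeed, this removes the orthogonal summand of $H$ spanned by the vectors representing $w_1,\ldots,w_c$.

Suppose that $\beta_\psi(w_p,w_p)$ is not identically zero on $\Lambda^\circ$ for some $p\in Y$. Then it is nonzero on a dense subset of $\Lambda$. For $\psi$ in that subset, subtracting a multiple of $\varepsilon_p$ lowers the rank by one, and we are done. So assume that all these functions vanish identically. For $p'\in Y$, the derivative of $\beta_\psi(w_p,w_p)$ in the direction $\varepsilon_{p'}$ is $-\beta_\psi(w_p,w_{p'})^2$. Hence
\begin{equation}\label{iso}
\beta_\psi(w_p,w_{p'})=0\qquad\text{for all }p,p'\in Y,\ \psi\in\Lambda^\circ.
\end{equation}

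Next suppose that $\beta_\psi(w,w')$ is not identically zero for some tangent pair. On a dense subset of $\Lambda$ the Gram matrix of the pair is then
\[
\Gamma=\begin{pmatrix}0&a\\a&b\end{pmatrix}\text{ with }a\ne0,\qquad\text{so that}\qquad\Gamma^{-1}=\begin{pmatrix}-b/a^2&1/a\\1/a&0\end{pmatrix}.
\]
Subtracting a combination of $\varepsilon_p$ and $\delta_{p,q}$ lowers the rank by two, and we are done. So assume that these functions vanish identically as well. Take two tangent pairs $(w_1,w_1')$ and $(w_2,w_2')$. Differentiate $\beta_\psi(w_1,w_1')$ at $\varphi$ in the direction $\delta$ of the second pair. Using~\eqref{iso}, we get
\begin{equation}\label{iso2}
\beta_\varphi(w_1,w_2')\,\beta_\varphi(w_2,w_1')=0.
\end{equation}

We show that \eqref{iso} and \eqref{iso2} contradict $r\le3d+1$. By Lemma~\ref{lem:pencil} and~\eqref{count}, a general hyperplane meets $Y$ in one or two points. Thus $Y$ is the union of a finite set and a curve of degree one or two.

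If the degree is two, then $K_\ell$ is spanned by two evaluations for general $\ell$. By Lemma~\ref{lem:growth}(iii), the $w_p$ with $p\in Y$ span a space of dimension at least $2d+1$. This space is totally isotropic by~\eqref{iso}, so $r\ge4d+2$, a contradiction.

If the degree is one, the curve is a line. For $\ell$ in a nonempty Zariski open set $\G'\subset\G$, the hyperplane $\{\ell=0\}$ meets $Y$ in a single point $p(\ell)$, which lies on this line. We can represent it by a vector depending linearly on $\ell$. By Lemma~\ref{lem:pencil}, $K_\ell$ is spanned by a tangent pair at $p(\ell)$. By~\eqref{iso} and~\eqref{iso2}, every $(\ell,\ell')\in\G'\times\G'$ satisfies
\[
\beta_\varphi(w_{p(\ell)},K_{\ell'})=0\qquad\text{or}\qquad\beta_\varphi(w_{p(\ell')},K_\ell)=0.
\]
Both conditions are Zariski closed, since $K_\ell$ is the kernel of a matrix of constant rank that depends linearly on $\ell$. As $\G'\times\G'$ is irreducible, one of them holds everywhere. So the spaces $\spn\{w_{p(\ell)}:\ell\in\G'\}$ and $\sum_{\ell\in\G'}K_\ell$ are orthogonal under the nondegenerate form $\beta_\varphi$. By Lemma~\ref{lem:growth}(iii) their dimensions are at least $d+1$ and $2d+1$. Hence $r\ge3d+2$, a contradiction.
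\end{proof}

\subsection{The Equivalence Theorem}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\X$ be a complex super-symmetric tensor of order $2d\ge4$ and of any dimension $n$. Let $1\le r\le\kappa(d)=\max\{5,3d-3\}$. Then
\[
\begin{array}{lll}
\text{(i)}&\bcr(\X)=r\iff\rank\matr(\X)=r;&\\[2pt]
\text{(ii)}&\crk(\X)=r\iff\rank\matr(\X)=r,&\text{provided that }r\le2d;\\[2pt]
\text{(iii)}&\brank(\X)=r\iff\rank\matr(\X)=r,&\text{provided that }r\le13\text{ or }n\le4.
\end{array}
\]
\end{theorem}

\begin{proof}
It suffices to prove the implications from right to left. Indeed, if a rank on the left equals $r$, then $\rank\matr(\X)\le r$ by~\eqref{easy}, and the implication for that matrix rank gives equality. So let $\varphi$ have matrix rank $r$.

(i) We use induction on $r$, the case $r=0$ being trivial. By Lemma~\ref{lem:types}, $U$ has Type 0, 1 or 2. Type 0 is covered by Lemma~\ref{lem:flat}.

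In Type 1, either Proposition~\ref{prop:nonpoint} applies or $K_\ell$ is spanned by an evaluation for every $\ell\in\G$. In the second case a general hyperplane meets $Y$ in exactly one point, by~\eqref{count}. Then $Y$ contains a line, and Proposition~\ref{prop:line} applies.

In Type 2, the induction hypothesis and subadditivity show that the sums in Proposition~\ref{prop:two} have border cactus rank at most $r$. The same then holds for their limit $\varphi$.

(ii) Type 2 requires $r\ge2d+1$, by Lemma~\ref{lem:growth}(iii). In the other types, the three results just used give $\crk(\varphi)=r$.

(iii) If every Gorenstein subscheme of $\PP^{n-1}$ of length at most $r$ is smoothable, then the $r$-th cactus and secant varieties of the Veronese variety coincide~\cite[Theorem 1.6(i)]{BB}. This hypothesis holds for $n\le4$~\cite[Proposition 6.1]{BB} and for $r\le13$~\cite{CJN}. So (iii) follows from (i).
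\end{proof}

In other words, for $r\le\kappa(d)$ the minors of size $r+1$ of $\matr(\X)$ define the $r$-th cactus variety as a set. They define the $r$-th secant variety if in addition $r\le13$ or $n\le4$. The case $r=1$ is~\eqref{rankone}.

\section{What Happens Above the Threshold?}\label{sec:sharp}

The counterexamples all come from one necessary condition.

\begin{lemma}\label{lem:limit}
If $\bcr(\varphi)=\rank\matr(\varphi)=r$, then $U\subset I(Z)$ for some scheme $Z$ of length $r$. If also $\brank(\varphi)=r$, then $Z$ can be chosen smoothable.
\end{lemma}

\begin{proof}
Write $\varphi=\lim\varphi_k$, where $\varphi_k$ vanishes on $I(Z_k)_{2d}$ and $Z_k$ has length at most $r$. For the second claim take the $Z_k$ reduced. For large $k$ we have $\rank\matr(\varphi_k)\ge r$. So this rank and the length of $Z_k$ both equal $r$, and $I(Z_k)_d=U(\varphi_k)$. Since the rank is constant, these kernels converge to $U$. The Hilbert scheme is projective, so a subsequence of the $Z_k$ converges to some $Z$. The condition $f\in I(Z)$ is closed in the pair $(f,Z)$, and hence $U\subset I(Z)$.
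\end{proof}

\begin{example}\label{ex:monomial}
For $d\ge3$, let $\varphi_0$ be $1$ on $\xi_1^2\xi_2^{d-1}\xi_3^{d-1}$ and $0$ on all other monomials in three variables. For $d=2$, use $\xi_1\xi_2\xi_3\xi_4$ in four variables. The matrix rank is the number of divisors of degree $d$ of the chosen monomial. This is $(d-1)+d+(d-1)$ in the first case and $6$ in the second, so it is always $\kappa(d)+1$. Every $\xi_i^d$ lies in $U(\varphi_0)$, so the base locus is empty.
\end{example}

\begin{example}\label{ex:add}
Let $\varphi_0$ have matrix rank $r_0\ge1$ and empty base locus. Add $k\ge0$ variables $\eta_1,\ldots,\eta_k$, let $p_1,\ldots,p_k$ be the corresponding coordinate vectors, and put
\[
\varphi(f)=\varphi_0\big(f(\xi,0)\big)+f(p_1)+\cdots+f(p_k).
\]
Then $\varphi$ has matrix rank $r_0+k$. The space $U(\varphi)$ contains $U(\varphi_0)$, all monomials $\xi_i\eta_j^{d-1}$, and all $\eta_i\eta_j^{d-1}$ with $i\ne j$. The scheme it defines is therefore contained in the reduced scheme $\{p_1,\ldots,p_k\}$. By Lemma~\ref{lem:limit}, $\bcr(\varphi)>r_0+k$.
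\end{example}

The next example is the obstruction found in~\cite{IK} and~\cite[Theorem 1.4]{BB}. We embed it so that it applies for every $d\ge2$.

\begin{example}\label{ex:gorenstein}
There is a nonsmoothable Gorenstein algebra of dimension $14$; see~\cite{IE} and~\cite[Proposition 6.2]{BB}. A finite scheme is smoothable only if its connected components are. So for $r\ge14$, the product $O$ of this algebra with $\CC^{r-14}$ is Gorenstein and nonsmoothable.

Choose a basis $a_1=1,a_2,\ldots,a_r$ of $O$, with $a_ia_j=\sum_kc_{ij}^ka_k$. Choose a functional $\lambda$ on $O$ for which $\lambda(ab)$ is nondegenerate. Take $n=r$ and $\varphi(f)=\lambda(f(a_1,\ldots,a_r))$. The map $S_d\to O$ is onto and has kernel $U$, so the matrix rank is $r$. The space $U$ contains all multiples of degree $d$ of the quadrics
\[
\xi_i\xi_j-\sum_kc_{ij}^k\xi_1\xi_k.
\]
These quadrics have no common projective zero with $\xi_1=0$, and they define $\operatorname{Spec}O$ in the chart $\xi_1=1$. So $\operatorname{Spec}O$ is the only scheme $Z$ of length $r$ with $U\subset I(Z)$. By Lemma~\ref{lem:limit}, $\brank(\varphi)>r$.
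\end{example}

\begin{theorem}\label{thm:sharp}
Fix $d\ge2$ and $r\ge1$, and consider complex super-symmetric tensors of order $2d$ in all dimensions.
\begin{itemize}
\item[(i)] Matrix rank $r$ is equivalent to border cactus rank $r$ if and only if $r\le\kappa(d)$.
\item[(ii)] Matrix rank $r$ is equivalent to border rank $r$ if and only if $r\le\min\{13,\kappa(d)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For $r>\kappa(d)$, Examples~\ref{ex:monomial} and~\ref{ex:add} give a tensor of matrix rank $r$ with $\brank\ge\bcr>r$. For $r\ge14$, Example~\ref{ex:gorenstein} gives one with $\brank>r$.
\end{proof}

\section{Exactness of the Semidefinite Relaxation}\label{sec:psd}

Now let $\X$ be real with $\matr(\X)\succeq0$. Blekherman~\cite{Ble} proved that if $r=\rank\matr(\X)\le\kappa(d)$, then $\X$ is a sum of $r$ real $2d$-th powers; see~\cite{Las} for related rank conditions in polynomial optimization. His extremal examples have three or four variables, and he raised the question of bounds that depend on the number of essential variables. We give the sharp bound of this kind for semidefinite tensors.

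Let $n_0$ be the rank of the mode-$1$ matricization of $\X$. Equivalently, $n_0$ is the codimension of $\{y\in S_1:\varphi(yS_{2d-1})=0\}$ in $S_1$.

\begin{lemma}\label{lem:excess}
If $\varphi$ is real and $\matr(\varphi)\succeq0$, then for $\ell\in\G$,
\[
r-n_0=b_2+\cdots+b_d=\dim S_d/(U+\ell^{d-1}S_1).
\]
\end{lemma}

\begin{proof}
We must show that $\dim H_1=n_0$. Real points are Zariski dense in $S_1$, so we may take $\ell$ real. Let $f\in S_{d-1}$ and $x\in S_1$ be real, with $\ell f\in U$. Then $[xf]\in H'$ by Lemma~\ref{lem:growth}(i), and $[xf]\perp H'$ by~\eqref{perp}. Thus $\varphi((xf)^2)=0$, and semidefiniteness gives $xf\in U$. As $U$ is spanned by real forms, \eqref{R} holds.

Applying~\eqref{R} repeatedly, we see that $\ell^{d-1}y\in U$ if and only if $yS_{d-1}\subset U$. The latter means $\varphi(yS_{2d-1})=0$. Hence $\dim H_1=n_0$.
\end{proof}

\begin{lemma}\label{lem:base}
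If $\varphi\ne0$ and $U$ has Type 0, 1 or 2, then $Y\ne\emptyset$.
\end{lemma}

\begin{proof}
If some $K_\ell$ contains a nonzero evaluation, we are done. By Lemma~\ref{lem:pencil} this covers Type 2. Otherwise Lemma~\ref{lem:flat} or Proposition~\ref{prop:nonpoint} gives $\crk(\varphi)=r$. Then $U=I(Z)_d$ for a nonempty scheme $Z$.
\end{proof}

\begin{theorem}\label{thm:psd}
Let $\X$ be a real super-symmetric tensor of order $2d\ge4$ with $\matr(\X)\succeq0$. Let $r=\rank\matr(\X)$, and let $n_0$ be the mode-$1$ rank of $\X$. If
\begin{equation}\label{excess}
r\le n_0+\max\{1,\,3d-6\},
\end{equation}
then $\X=\sum_{i=1}^ra_i^{\otimes2d}$ with $a_i\in\RR^n$. In particular, the real CP rank of $\X$ is $r$.

The bound cannot be increased for any $n_0\ge3$ when $d\ge3$, or for any $n_0\ge4$ when $d=2$.
\end{theorem}

\begin{proof}
The passage from a base point to a decomposition follows~\cite{Ble}. Let $\mathcal C$ be the closed pointed cone of real tensors with semidefinite matricization. By the last expression in Lemma~\ref{lem:excess}, every $\psi\in\mathcal C$ with $U(\psi)\supset U(\varphi)$ also satisfies~\eqref{excess}.

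Let $\varphi\ne0$. Write it as a sum of generators of extreme rays of $\mathcal C$, and let $\psi$ be one of them. Then $U(\psi)\supset U(\varphi)$. By Lemmas~\ref{lem:excess}, \ref{lem:types} and~\ref{lem:base}, the forms in $U(\psi)$ have a common complex zero $p\ne0$. The real and imaginary parts of $\varepsilon_p$ vanish on $U(\psi)S_d$. So small real multiples of either can be added to $\psi$ without leaving $\mathcal C$. By extremality both parts are multiples of $\psi$. Thus $\psi$ is proportional to $\varepsilon_p$ and has matrix rank one. By~\eqref{rankone} and semidefiniteness, $\psi=\varepsilon_a$ for a real $a\ne0$.

Now $w_a\in W$, so $w_a=\ip{g}{\cdot}$ for a real nonzero $g\in H$. By the Cauchy--Schwarz inequality, $\varphi-\varepsilon_a/\ip{g}{g}$ lies in $\mathcal C$ and has matrix rank $r-1$. Its kernel contains $U(\varphi)$. Induction on $r$ gives the decomposition. No shorter decomposition exists, because the matrix rank is $r$.

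For sharpness we use~\cite[Theorem 2.1]{Ble}. It provides $\varphi_0\in\mathcal C$ with empty base locus and with $(n_0,r)=(3,3d-2)$ if $d\ge3$, or $(n_0,r)=(4,6)$ if $d=2$. This exceeds~\eqref{excess} by one. The construction in Example~\ref{ex:add} preserves semidefiniteness and raises both $n_0$ and $r$ by $k$. The resulting tensor has border cactus rank, and hence real CP rank, larger than its matrix rank.
\end{proof}

The bound~\eqref{excess} exceeds $\kappa(d)$ by $n_0-3$ when $d\ge3$, and by $n_0-4$ when $d=2$.

\begin{corollary}
Let $X^*$ be optimal for~\eqref{sdp}, and suppose that $\matr^{-1}(X^*)$ satisfies~\eqref{excess}. Then \eqref{pca} and~\eqref{sdp} have the same optimal value. Moreover, each vector $a_i/\|a_i\|$ given by Theorem~\ref{thm:psd} solves~\eqref{pca}.
\end{corollary}

\begin{proof}
We have $\sum_i\|a_i\|^{2d}=\tr(X^*)=1$. So $X^*$ is a convex combination, with positive weights, of the feasible matrices $\matr\big((a_i/\|a_i\|)^{\otimes2d}\big)$. Each of them must be optimal.
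\end{proof}

\section{Conclusions}

The rank-one equivalence of Jiang, Ma and Zhang extends to border rank $r$, in all dimensions, exactly for $r\le5$ in order four, $r\le6$ in order six, $r\le9$ in order eight, $r\le12$ in order ten, and $r\le13$ in every higher even order. For the border cactus rank the exact range is $r\le\max\{5,3d-3\}$. For semidefinite tensors, the real CP rank equals the matrix rank under the sharp condition~\eqref{excess}, so two matrix rank computations can certify that the relaxation of tensor PCA is exact. We do not claim that the range $r\le2d$ for the cactus rank itself is optimal. Our results are set-theoretic, and we have not determined whether the minors generate the ideals of these varieties.

\end{document}
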